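\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{The Mixing Window of Birth-death Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Langevin dynamics with birth-death is known to converge, after a waiting
time, at a rate that does not depend on the target. We ask how abruptly it
converges. For every smooth target and every initial density we determine,
up to an additive constant and a bounded change of $\eps$, the time in
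which the total variation distance falls from $1-\eps$ to $\eps$. When the
Hessian of the potential is bounded below, the longest such window is twice
the logarithm of the largest distance between two sets of macroscopic mass.
Among targets with spectral gap $\lambda$, the longest window has order
$\log(1+\lambda^{-1/2})$, which gives a cutoff criterion that needs no
convexity. For $d$ spins with bounded interactions, the worst-case mixing
time has order $\log d$ at every temperature, and cutoff holds uniformly in
the initial density if and only if the target concentrates at scale
$d^{o(1)}$. The main tool is an inequality that bounds the nonlinear flow at
time $t$ by the Langevin semigroup at time $1-e^{-t}$.
\end{abstract}
\maketitle

\section{Introduction}

A Langevin sampler for a density $\pi\propto e^{-V}$ moves mass only
locally, and is slow when $\pi$ has several modes. As a remedy, Lu, Lu and
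Nolen \cite{LLN} introduced the birth-death Langevin Fokker-Planck equation
(BDL-FPE)
\begin{equation}\label{eq:bdl}
\partial_t\rho_t=\nabla\cdot(\nabla\rho_t+\rho_t\nabla V)
-\rho_t\Big(\log\frac{\rho_t}{\pi}-\KL(\rho_t|\pi)\Big).
\end{equation}
They proved that if $\KL(\rho_0|\pi)\le1$ and $\rho_0\ge e^{-M}\pi$, then
after a delay of about $\log M$ the KL-divergence decays at a rate close to
$2$, whatever $V$ is. Their proof starts from the identity
\begin{equation}\label{eq:diss}
\frac{d}{dt}\KL(\rho_t|\pi)
=-\int\Big|\nabla\log\frac{\rho_t}{\pi}\Big|^2\rho_t\,dx
-\Var_{\rho_t}\Big(\log\frac{\rho_t}{\pi}\Big).
\end{equation}

The last term of \eqref{eq:diss} also appears in another subject. A sequence
of Markov processes has a \emph{cutoff} if its total variation distance to
equilibrium drops from near $1$ to near $0$ in a window much shorter than
the mixing time \cite{Dia}. Salez \cite{Sal24,Sal25} showed that this window
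is controlled by the spectral gap and the \emph{varentropy}
$\Var_{\rho_t}(\log(\rho_t/\pi))$. For diffusions, he used convexity of $V$
to bound the varentropy by the entropy dissipation. In \eqref{eq:diss} that
bound holds automatically. This suggests the question studied here:
\emph{does birth-death force a cutoff, and which feature of the target sets
the width of the window?}

\subsection{Contribution.}
We first prove that birth-death can exploit only one unit of diffusion time:
the flow at any time $t$ is dominated by a power of the Langevin flow at
time $1-e^{-t}$ (Theorem \ref{thm:dom}). This gives matching bounds on the
window of every trajectory, and a converse to the delay $\log M$ of
\cite{LLN} (Theorem \ref{thm:traj}). The longest window of a given target is
$\log\log(1/p)$, where $p$ is the least probability that the stationary
Langevin diffusion goes from one macroscopic set to another in unit time.
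Under a lower bound on $\nabla^2V$, it depends only on the distance between
such sets (Theorem \ref{thm:target}).

We then find the optimal bound on the window in terms of the spectral gap,
with the sharp leading constant for both small and large gaps (Theorems
\ref{thm:gap} and \ref{thm:sharp}). Finally, for spin systems with bounded
interactions, we show that uniform cutoff is equivalent to concentration of
measure (Theorem \ref{thm:spin}). All results concern the mean field
equation \eqref{eq:bdl}, not its particle approximations.

\subsection{Related works.}
The convergence theory of \cite{LLN} has been improved in several ways. Lu,
Slep\v{c}ev and Wang \cite{LSW} removed the condition
$\KL(\rho_0|\pi)\le1$. Precise asymptotics and functional inequalities for
the pure birth-death flow are in \cite{DP,CCHHW}. Mielke and Zhu \cite{MZ}
proved global decay estimates, using a splitting into shape and mass that we
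also use. Crucinio and Pathiraja \cite{CP} showed that the two rates add for
a class of strongly log-concave targets. These results bound a divergence in
terms of an initial divergence or a density ratio, and either can be
infinite when $\rho_0$ is close to $\pi$ in total variation. We know of no
earlier result on cutoff for \eqref{eq:bdl}, nor of a lower bound on its
delay for general targets.

For reversible Markov processes, Peres proposed the product condition
$\lambda\tmix\to\infty$ as a criterion for cutoff. It suffices in $L^p$ for
$p>1$, but examples of Aldous and Pak show that it does not in total
variation; see \cite{CSC}. Salez \cite{Sal25} proved that it suffices for
non-negatively curved diffusions started from a point. The curvature
assumption is relaxed in \cite{Ped}, and replaced by a local Poincar\'e
inequality in \cite{PS}. For Glauber dynamics, Lubetzky and Sly \cite{LS}
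obtain cutoff from log-Sobolev bounds on graphs of subexponential growth,
and Hayes and Sinclair \cite{HS} give a general logarithmic lower bound on
the mixing time. Our criteria for \eqref{eq:bdl} involve $\pi$ alone and
allow any initial density.

The question comes from varentropy, but the proofs do not use it. They
borrow Gross's device of differentiating a norm with a moving exponent
\cite{Gross}, and Nash's estimate for the mean of the logarithm \cite{Nash}.

\section{The birth-death flow and its mixing time}

\subsection{Langevin dynamics.}
The state space is $\R^d$ or a flat torus, $V$ is smooth, and
$\pi=e^{-V}/Z$ is a probability density, identified with its measure. We
write $\av{g}=\int g\,d\pi$, and $\|\cdot\|_q$ and $\Var$ refer to $\pi$.
Let $X_t$ be the Langevin diffusion, with generator
$L=\Delta-\nabla V\cdot\nabla$. Its Markov semigroup $P_t$ is self-adjoint
on $L^2(\pi)$ and has a positive kernel. The spectral gap is the largest
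$\lambda\ge0$ with $\lambda\Var(g)\le\av{|\nabla g|^2}$ for all $g$. By the
spectral theorem,
\begin{equation}\label{eq:incr}
\E_\pi|g(X_t)-g(X_0)|^2=2\av{g(g-P_tg)}\le2t\av{|\nabla g|^2}.
\end{equation}

\subsection{Removing the nonlocal term.}
If $u_t$ solves
\begin{equation}\label{eq:u}
\partial_tu=Lu-u\log u,
\end{equation}
then $\rho_t=\pi u_t/\av{u_t}$ solves \eqref{eq:bdl}. Call $u$
\emph{regular} if $\log u$ is bounded. The nonlinearity is Lipschitz on
every interval $[1/c,c]$, and these intervals are invariant. By standard
semilinear theory, a regular datum $u$ therefore has a unique regular
solution $S_tu$. The map $S_t$ preserves order and satisfies
$S_t(cu)=c^{e^{-t}}S_tu$. The solution is continuous in $L^2(\pi)$, and for
$t>0$ it is smooth, is $C^1$ in time with values in $L^2(\pi)$, and lies in
the domain of $L$. This justifies our integrations by parts, which are
performed only for regular data.

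\begin{lem}\label{lem:basic}
$S_t$ extends to an order-preserving semigroup on the nonnegative functions
of $L^1(\pi)$, continuous in $t$, with
$\|S_tu-S_tv\|_1\le\|u-v\|_1^{e^{-t}}$ and
\begin{equation}\label{eq:sandwich}
P_t\big(u^{e^{-t}}\big)\le S_tu\le(P_tu)^{e^{-t}}.
\end{equation}
\end{lem}

This elementary lemma is proved in Appendix \ref{app:comp}. For an arbitrary
probability density $\rho_0$ we set
\[
f_0=\rho_0/\pi,\qquad u_t=S_tf_0,\qquad m_t=\av{u_t},\qquad f_t=u_t/m_t,
\]
and call $\rho_t=f_t\pi$ the solution of BDL-FPE. It is the only extension
from regular data that is continuous in $L^1$. From \eqref{eq:sandwich},
\begin{equation}\label{eq:norms}
\av{f_0\wedge1}\le m_t\le\|u_t\|_q\le1\qquad(1\le q\le e^t).
\end{equation}
In particular $f_t\ge u_t$. Restarting the flow at time $s$ gives
\begin{equation}\label{eq:restart}
f_{s+t}\ge P_t\big(f_s^{e^{-t}}\big)\ge P_t(f_s\wedge1).
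\end{equation}

\subsection{Mixing time, window and cutoff.}
Let $\TV(t)=\frac12\av{|f_t-1|}=1-\av{f_t\wedge1}$. By \eqref{eq:restart},
this continuous function is non-increasing, and for every $M\ge0$
\begin{equation}\label{eq:upper}
\TV(s+t)\le1-\pi(f_s\ge e^{-M})\,e^{-Me^{-t}}\le\pi(f_s<e^{-M})+Me^{-t}.
\end{equation}
Since $f_1>0$, the mixing time
$\tmix(\eta)=\inf\{t\ge0:\TV(t)\le\eta\}$ is finite for all $\eta>0$.

Throughout, $\eps\in(0,1/4)$, and $C_\eps$ denotes constants that depend
only on $\eps$. The \emph{window} of a trajectory and the \emph{longest
window} of a target are
\[
w(\eps)=\tmix(\eps)-\tmix(1-\eps),\qquad W(\eps)=\sup_{\rho_0}w(\eps).
\]
By the semigroup property, $W(\eps)$ is also the supremum of $\tmix(\eps)$
over initial densities with $\TV(0)\le1-\eps$. A sequence of targets and
initial densities has a \emph{cutoff} if $w(\eps)=o(\tmix(\eps))$ for every
$\eps$.

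Without birth-death, $W(\eps)$ is infinite even for a Gaussian target: take
$\rho_0$ to be an equal mixture of $\pi$ and a distant translate of $\pi$.

\section{Analysis of the mixing window}

\subsection{Comparison with Langevin dynamics}
The upper bound in \eqref{eq:sandwich} lets the diffusion run for the whole
time $t$, which is too generous to give sharp delays. Our first theorem,
proved in Appendix \ref{app:comp}, replaces $t$ by a time less than one.

\begin{thm}\label{thm:dom}
For every nonnegative $u\in L^1(\pi)$, every measurable $0\le g\le1$ and
every $t\ge0$,
\[
\av{g\,S_tu}\le\av{g\,P_{1-e^{-t}}u}^{e^{-t}}.
\]
\end{thm}

Take $g=P_{e^{-t}}\one_B$ as a test function. Then the solution with
$\rho_0\propto u\pi$ satisfies, for every set $B$,
\begin{equation}\label{eq:lower}
\TV(t)\ge\pi(B)-\frac{\av{\one_BP_1u}^{e^{-t}}}{\av{S_tu}}.
\end{equation}
So, as long as $\av{S_tu}$ stays of order one, a region that receives mass
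$e^{-M}$ in one unit of diffusion stays nearly empty until time about
$\log M$.

\subsection{The size of the window}
The theorems of this subsection and the next are proved in Appendix
\ref{app:window}. We begin with a single trajectory.

\begin{thm}\label{thm:traj}
For any target and any initial density, let $t_0=\tmix(1-\eps)$ and
\[
M(\eta)=\min\big\{M\ge1:\ \pi(f_{t_0+2}<e^{-M})\le\eta\big\}.
\]
Then $\log M(2\eps)-C_\eps\le w(\eps)\le\log M(\eps/2)+C_\eps$.
\end{thm}

The upper bound is a quantile version of the maximum principle argument in
\cite{LLN}. The lower bound shows that their delay $\log M$ is the true one,
provided $M$ is a quantile of $\log(\pi/\rho)$ rather than its supremum, and
is measured two time units later.

To describe $W$ in terms of the target alone, define
\[
H(\eta)=\sup_{\pi(A),\pi(B)\ge\eta}\log\frac1{\av{\one_AP_1\one_B}},
\qquad
D(\eta)=\sup_{\pi(A),\pi(B)\ge\eta}\dist(A,B).
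\]
The second quantity is Gromov's separation distance \cite{Gromov}, the scale
on which $1$-Lipschitz functions concentrate under $\pi$.

\begin{thm}\label{thm:target}
For every target,
\begin{equation}\label{eq:WH}
\log H(2\eps)-C_\eps\le W(\eps)\le\log H(\eps/2)+C_\eps.
\end{equation}
If $\nabla^2V\ge-K$ with $K\ge0$, then
\begin{equation}\label{eq:WD}
2\log\big(1+D(2\eps)\big)-C_\eps\le W(\eps)
\le2\log\big(1+D(\eps/4)\big)+\log(1+K)+C_\eps.
\end{equation}
\end{thm}

The constants do not depend on the dimension. For fixed $K$, the window is
thus a static property of $\pi$. Barrier heights do not enter
\eqref{eq:WD}, and neither do traps of negligible mass.

\subsection{Cutoff from a spectral gap}
With a spectral gap, no condition on $\nabla^2V$ is needed, and the stronger
divergences become small within the same window.

\begin{thm}\label{thm:gap}
Let $\pi$ have spectral gap $\lambda>0$ and let $\TV(0)\le1-\eps$. Then for
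$t\ge1$ and $1\le q\le e^t$,
\[
\max\Big\{\TV(t),\ \tfrac12\KL(\rho_t|\pi),\ \KL(\pi|\rho_t),\
\log\|\rho_t/\pi\|_q\Big\}\le\frac{1+\lambda^{-1}}{\eps}\,e^{1-t}.
\]
\end{thm}

Let $\mathcal W(\eps,\lambda)$ be the supremum of $W(\eps)$ over all
targets, in all dimensions, with gap at least $\lambda$.

\begin{thm}\label{thm:sharp}
For $\lambda\le1$ we have
$|\mathcal W(\eps,\lambda)-\log(1/\lambda)|\le C_\eps$. Moreover,
\[
\lim_{\lambda\to\infty}\sqrt\lambda\;\mathcal W(\eps,\lambda)
=\sqrt{\log\frac{1-\eps}{\eps}}.
\]
\end{thm}

Since $\mathcal W$ is monotone in $\lambda$, it has order
$\log(1+\lambda^{-1/2})$ for all $\lambda>0$. Hence \emph{any} sequence of
targets and initial densities with
\[
\tmix(1/4)\big/\log(1+\lambda^{-1/2})\to\infty
\]
has a cutoff. When $\lambda$ is bounded above, this condition follows from
Peres's product condition. As $\lambda\to0$ it is much weaker, because the
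relaxation time is replaced by its logarithm.

\subsection{Spin systems}
Let the state space be the product of $d$ unit circles. We say that $V$ has
\emph{bounded interactions} if, for a constant $K$ independent of $d$,
\begin{equation}\label{eq:BI}
\sum_j|\partial_{ij}V(x)|\le K,\qquad\sum_{j,k}|\partial_{ijk}V(x)|\le K
\qquad\text{for all }i\text{ and }x.
\end{equation}
This includes $V=-\sum J_{ij}\cos(x_i-x_j)$ for any symmetric matrix $J$
with bounded absolute row sums. The graph, the signs and the fixed
temperature are arbitrary.

Let $T(\eta)=\sup_{\rho_0}\tmix(\eta)$. We say that \emph{uniform cutoff}
holds if $W(\eps)=o(T(\eps))$ for every $\eps\le1/20$. Since
$T(\eps)\le T(1-\eps)+W(\eps)$, this implies the usual worst-case cutoff,
$T(1-\eps)/T(\eps)\to1$.

\begin{thm}\label{thm:spin}
Consider a sequence of targets satisfying \eqref{eq:BI}, with $d\to\infty$.
For every $\eps\le1/20$ and all large $d$,
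\begin{equation}\label{eq:T}
\frac{\log d}{400(K+4)}\le T(\eps)\le\log d+C(K,\eps).
\end{equation}
Uniform cutoff holds if and only if $D(\eta)\le d^{o(1)}$ for every
$\eta>0$. The windows $W(\eps)$ are bounded for every $\eps$ if and only if
$D(\eta)$ is bounded for every $\eta>0$.
\end{thm}

The proof is in Appendix \ref{app:spin}. The Poincar\'e inequality applied
to $\dist(\cdot,A)$ gives $D(\eta)\le\eta^{-1}\lambda^{-1/2}$. So a
relaxation time $d^{o(1)}$ suffices for cutoff on any interaction graph. It
is far from necessary, as Section \ref{sec:mf} shows.

\section{Illustrative examples}
The first two examples are those of \cite[Section 4]{LLN}, where upper
bounds on the delay were obtained.

\subsection{Uniform distribution on a torus.}\label{sec:torus}
On the $d$-dimensional torus of side $R\ge1$, the gap is a constant multiple
of $R^{-2}$. Two opposite slabs show that $D(2\eps)\ge(1-4\eps)R/2$.
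Theorems \ref{thm:target} and \ref{thm:gap} give
\[
|W(\eps)-2\log R|\le C_\eps\qquad\text{for all }d.
\]
Of the delay $O(\log d)+O(\log R)$ in \cite{LLN}, the first term is not
needed to reach a fixed accuracy, and the second cannot be removed.

\subsection{Double well.}
Let $V=\beta\cos^2x$ on the unit circle, with $\beta$ large, and let $A$ and
$B$ be the two basins. Fix a Lipschitz function $g$, independent of $\beta$,
that equals $\one_A$ on $\{V\le\beta/2\}$. By \eqref{eq:incr},
\[
\av{\one_BP_1\one_A}\le2\pi(V>\beta/2)+2\av{|g'|^2}\le e^{-c\beta}.
\]
Start from $\pi$ conditioned on $A$. Then \eqref{eq:lower} with $u=\one_A$,
and \eqref{eq:WD} with $K=2\beta$, give $|\tmix(\eps)-\log\beta|\le C_\eps$.
Here $\log(1/\lambda)$ has order $\beta$, so Theorem \ref{thm:target} is
exponentially more precise than the bound through the gap.

\subsection{Mean field spin models.}\label{sec:mf}
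Let $V=d\,U(\frac1d\sum_i\cos x_i)$ with $U$ smooth, so that \eqref{eq:BI}
holds. Let $I$ be the Cram\'er rate function of the cosine of a uniform
angle.

Suppose that $U$ vanishes near $0$, that $I+U>0$ away from $0$, and that
$I+U$ has a second strict local minimum. This metastable state makes the
Langevin gap exponentially small in $d$. By Cram\'er's theorem, however,
$\pi$ is exponentially close in total variation to the uniform measure, so
each $D(\eta)$ is bounded. BDL-FPE therefore has a cutoff, at a time of
order $\log d$ and with a bounded window.

Suppose instead that $U$ is even and $0$ is not a global minimum of $I+U$.
Then two sets of mass $\frac12-o(1)$ lie at distance of order $\sqrt d$. By
\eqref{eq:WD} and \eqref{eq:T}, both $W(\eps)$ and $T(\eps)$ equal
$\log d+O(1)$, and uniform cutoff fails.

\section{Conclusion}
Once the solution of BDL-FPE overlaps the target, the remaining time is the
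logarithm of a cost that can be read off from a bounded amount of diffusion.
For potentials with Hessian bounded below, this turns cutoff into a question
about concentration of measure. We have not located the cutoff of a general
spin system beyond the order $\log d$. It would also be of interest to know
how many particles are needed to observe the windows found here.

\appendix

\section{Proofs of the comparison results}\label{app:comp}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
The function $\varphi(r)=-r\log r$ is concave and vanishes at $0$, so it is
subadditive. For regular $u\ge v$, the function $y=\av{S_tu-S_tv}$ therefore
satisfies
\[
y'=\av{\varphi(S_tu)-\varphi(S_tv)}\le\av{\varphi(S_tu-S_tv)}\le\varphi(y).
\]
Hence $y(t)\le y(0)^{e^{-t}}$. For unordered regular data, use
$|S_tu-S_tv|\le S_t(u\vee v)-S_t(u\wedge v)$. Regular functions are dense
among nonnegative integrable ones, and the estimate is locally uniform in
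$t$. This gives the extension.

Now let $u$ be regular, $u_s=S_su$, and $r=\kappa e^s$ with $\kappa>0$. The
moving exponent cancels the reaction term, so that
$\partial_s(u_s^r)=ru_s^{r-1}Lu_s$. For bounded $g\ge0$ and $0<s<t$,
integration by parts gives
\begin{equation}\label{eq:power}
\frac d{ds}\av{u_s^r\,P_{t-s}g}
=-r(r-1)\av{u_s^{r-2}|\nabla u_s|^2\,P_{t-s}g}.
\end{equation}
With $\kappa=1$ the right side is nonpositive, which gives
$u_t^{e^t}\le P_tu$. With $\kappa=e^{-t}$ it is nonnegative, which gives
$u_t\ge P_t(u^{e^{-t}})$. Both bounds pass to $L^1$ limits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dom}]
By approximation we may assume that $u$ and $g$ are regular. For
$s\in[0,t]$ put
\[
k=e^{-s},\qquad a=\frac{2k}{1+k},\qquad\Phi=e^s\log S_su,\qquad
\Psi=\log P_{e^{-s}-e^{-t}}\,g.
\]
Then
\[
\partial_s\Phi=L\Phi+k|\nabla\Phi|^2,\qquad
\partial_s\Psi=-k\big(L\Psi+|\nabla\Psi|^2\big).
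\]
Let $F(s)=a^{-1}\log\av{e^{a(\Phi+\Psi)}}$, and let $\nu$ be the probability
measure proportional to $e^{a(\Phi+\Psi)}\pi$. For $\psi=\Phi$ and
$\psi=\Psi$ we have
$\int L\psi\,d\nu=-a\int\nabla\psi\cdot\nabla(\Phi+\Psi)\,d\nu$. Therefore
\[
F'=\frac{a'}{a^2}\KL(\nu|\pi)
-\int\Big[(a-k)|\nabla\Phi|^2+a(1-k)\nabla\Phi\cdot\nabla\Psi
+k(1-a)|\nabla\Psi|^2\Big]d\nu.
\]
For our choice of $a$, the bracket is the perfect square
\[
\frac{k(1-k)}{1+k}\,|\nabla\Phi+\nabla\Psi|^2.
\]
Since also $a'<0$, we conclude that
\[
F(t)\le F(0)=\log\av{u\,P_{1-e^{-t}}g}=\log\av{g\,P_{1-e^{-t}}u}.
\]
At $s=t$, set $q=ae^t=2/(1+e^{-t})$. Then $q\ge1\ge a$, so $g^a\ge g^q$ and
\[
e^{F(t)}=\av{g^a(S_tu)^q}^{1/a}\ge\|g\,S_tu\|_q^{e^t}\ge\av{g\,S_tu}^{e^t}.
\qedhere
\]
\end{proof}

\section{Proofs of the window estimates}\label{app:window}

\begin{proof}[Proof of Theorem \ref{thm:traj}]
Restart the flow at $t_0$, so that $t_0=0$ and $\av{f_0\wedge1}\ge\eps$. By
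\eqref{eq:upper} with $s=2$, we have $w(\eps)\le2+\log(2M(\eps/2)/\eps)$.

The lower bound is trivial if $M(2\eps)=1$. Otherwise take
$1\le M<M(2\eps)$ and $B=\{f_2<e^{-M}\}$, so that $\pi(B)>2\eps$. By
\eqref{eq:sandwich} and \eqref{eq:norms}, we have
$P_1(u_1^{1/e})\le u_2\le f_2$ and $\av{u_1^{2-1/e}}\le1$. Since
$P_1\one_B\le1$, the Cauchy-Schwarz inequality gives
\[
\av{\one_BP_1u_1}=\av{u_1P_1\one_B}
\le\av{u_1^{1/e}P_1\one_B}^{1/2}\av{u_1^{2-1/e}}^{1/2}
\le\av{\one_Bf_2}^{1/2}\le e^{-M/2}.
\]
Apply \eqref{eq:lower} with $u=u_1$. As $\av{S_tu_1}=m_{1+t}\ge\eps$,
\[
\TV(1+t)>2\eps-\eps^{-1}\exp(-Me^{-t}/2).
\]
The right side is at least $\eps$ when $Me^{-t}\ge4\log(1/\eps)$. Hence
$w(\eps)\ge\log M-\log(4\log(1/\eps))$. Let $M$ increase to $M(2\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:target}]
Taking $\pi(A)=\eta$ shows that $H(\eta)\ge\log(1/\eta)$.

For the upper bound in \eqref{eq:WH}, let $\TV(0)\le1-\eps$ and assume that
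$H=H(\eps/2)$ is finite. The set $A=\{f_0\ge\eps/2\}$ has mass at least
$\eps/2$, and $f_1\ge\frac\eps2P_1\one_A$ by \eqref{eq:restart}. By the
definition of $H$, the set $\{P_1\one_A<e^{-H}\}$ has mass less than
$\eps/2$. Outside this set $f_1\ge e^{-2H}$. So \eqref{eq:upper} gives
$\tmix(\eps)\le1+\log(4H/\eps)$.

For the lower bound, let $\pi(A),\pi(B)\ge2\eps$ and
$p=\av{\one_AP_1\one_B}$. Start from $\pi$ conditioned on $A$, so that
$\TV(0)\le1-\eps$. Since $\av{S_t\one_A}\ge\pi(A)$, \eqref{eq:lower} gives
$\TV(t)\ge2\eps-p^{e^{-t}}/(2\eps)$. This exceeds $\eps$ when
$p^{e^{-t}}\le\eps^2$. Hence
$W(\eps)\ge\log\log(1/p)-\log(2\log(1/\eps))$, and \eqref{eq:WH} follows.

To deduce \eqref{eq:WD}, it suffices to show that
\[
\tfrac14D(\eta)^2\le H(\eta)\le3\log(2/\eta)+(1+K)D(\eta/2)^2.
\]
The first inequality follows from the Davies-Gaffney estimate
$\av{\one_AP_1\one_B}\le e^{-\dist(A,B)^2/4}$ \cite{Dav}. For the second we
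use Wang's Harnack inequality (\cite{Wang}; see also
\cite[Section 5.6]{BGL}): if $\nabla^2V\ge-K$ and $g\ge0$ is bounded, then
\[
(P_1g(x))^2\le P_1(g^2)(y)\,\exp\Big(\frac{K\,\dist(x,y)^2}{1-e^{-2K}}\Big).
\]
The coefficient $K/(1-e^{-2K})$, read as $1/2$ at $K=0$, is at most $1+K$.
Let $\pi(A),\pi(B)\ge\eta$ and $r>D(\eta/2)$. The set
$A'=\{P_1\one_A\ge\eta/2\}$ has mass at least $\eta/2$, so the points at
distance at least $r$ from $A'$ have mass less than $\eta/2$. Thus
$P_1\one_A\ge(\eta/2)^2e^{-(1+K)r^2}$ on a subset of $B$ of mass at least
$\eta/2$. Integrate over this subset and let $r$ decrease to $D(\eta/2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
We start with a form of Nash's estimate. Let $g\le1$ be regular with
$\mu=\av g\ge\eps$. Put $g_s=P_sg$ and $y(s)=\log\mu-\av{\log g_s}$, which
is nonnegative by Jensen's inequality. Again by Jensen's inequality,
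\[
\mathrm{Cov}_\pi(g_s,\log g_s)=\av{g_s\log g_s}-\mu\av{\log g_s}\ge\mu y.
\]
Since $\Var(g_s)\le\mu$, it follows that $\Var(\log g_s)\ge\mu y^2$. Hence
\[
y'=-\av{|\nabla\log g_s|^2}\le-\lambda\mu y^2,
\]
so $y(1)\le1/(\lambda\mu)$ and
\[
-\av{\log P_1g}\le\log\frac1\eps+\frac1{\lambda\eps}
\le\frac{1+\lambda^{-1}}\eps.
\]
By monotone approximation from above, this also holds for $g=f_0\wedge1$.

With this $g$, set $v=P_{t-1}\big((P_1g)^{e^{1-t}}\big)$, and let $\delta$
be the bound claimed in the theorem. Then $v\le1$, and $f_t\ge u_t\ge v$ by
two applications of \eqref{eq:sandwich}. Jensen's inequality gives
$-\av{\log v}\le\delta$, and then $m_t\ge\av v\ge e^{-\delta}$. Therefore
$\KL(\pi|\rho_t)\le\delta$ and $\TV(t)\le1-\av v\le\delta$. By
\eqref{eq:norms}, $\|f_t\|_q\le1/m_t\le e^\delta$. Finally
$\KL(\rho_t|\pi)\le2\log\|f_t\|_2\le2\delta$.
\end{proof}

For large gaps we need a sharp estimate at short times.

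\begin{lem}\label{lem:odds}
Let $\pi$ have gap at least $\lambda$, and put
$\alpha(t)=\av{\sqrt{f_t}}^2$. For $0\le t\le\log2$,
\[
\frac1{\alpha(t)}-1\le e^{-4\lambda(t-1+e^{-t})}\Big(\frac1{\alpha(0)}-1\Big).
\]
\end{lem}

\begin{proof}
It suffices to treat regular data. Let $r=e^s\in[1,2]$, $N=\av{u_s^r}$ and
$b=\av{u_s^{r/2}}$. Use \eqref{eq:power} with $g=1$. The choice
$\kappa=1/2$ gives $b'\ge0$, and the choice $\kappa=1$ gives
\[
N'=-4(1-e^{-s})\av{|\nabla u_s^{r/2}|^2}\le-4\lambda(1-e^{-s})(N-b^2).
\]
Thus $z=N/b^2-1$ satisfies $z'\le-4\lambda(1-e^{-s})z$, with
$z(0)=1/\alpha(0)-1$. The function $r\mapsto\log\av{u_t^r}$ is convex, so
$r\mapsto\av{u_t^r}/\av{u_t^{r/2}}^2$ is non-decreasing. Comparing $r=1$
with $r=e^t$ gives $1/\alpha(t)-1\le z(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The claim for $\lambda\le1$ follows from Theorem \ref{thm:gap} and Section
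\ref{sec:torus}. Now let $\lambda\to\infty$. Write
$\ell=\log\frac{1-\eps}\eps$ and $t=\theta/\sqrt\lambda$, with $\theta>0$
fixed.

\emph{Upper bound.} Let $\theta^2>\ell$, $s=\lambda^{-3/4}$ and
$\TV(0)\le1-\eps$. All error terms below are uniform in $\pi$ and $\rho_0$.
The function $P_s(f_0\wedge1)$ is within $e^{-\lambda s}=o(1)$ of its mean
in $L^2(\pi)$. So \eqref{eq:restart} gives $\alpha(s)\ge\eps-o(1)$. Lemma
\ref{lem:odds}, applied from time $s$, yields
\[
1/\alpha(s+t)-1\le e^{\ell-2\theta^2}+o(1).
\]
Since $e^{\ell-2\theta^2}<\eps/(1-\eps)$, there is
$\gamma=\gamma(\theta,\eps)>0$ such that $f=f_{s+t}$ satisfies
$\av{\sqrt f}\ge\sqrt{1-\eps}+2\gamma$ for large $\lambda$.

Let $g=f\wedge\gamma^{-2}$. From $\sqrt f\le\sqrt g+\gamma f$ we get
$(\sqrt{1-\eps}+\gamma)^2\le\av g\le1$. By \eqref{eq:restart},
$f_{2s+t}\ge P_s(g^{e^{-s}})$. The right side is within $o(1)$ of the
constant $\av g$ in $L^2(\pi)$, because $g\le\gamma^{-2}$, $s\to0$ and
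$\lambda s\to\infty$. Hence $\TV(2s+t)\le\eps$ for large $\lambda$, and
$\limsup\sqrt\lambda\,\mathcal W(\eps,\lambda)\le\theta$.

\emph{Lower bound.} Let $\theta^2<\ell$, and take the logistic target
$\pi\propto\cosh^{-2}(\sqrt\lambda x)$ on $\R$. In the variable
$y=\sqrt\lambda x$,
\[
\pi(dy)=\tfrac12\cosh^{-2}y\,dy,\qquad
L=\lambda(\partial_y^2-2\tanh y\,\partial_y).
\]
The operator $-L/\lambda$ is unitarily equivalent to $\mathsf a^*\mathsf a$
on $L^2(dy)$, where $\mathsf a=\partial_y+\tanh y$. Since
$\mathsf a\mathsf a^*=1-\partial_y^2$, the gap equals $\lambda$.

Let $\rho_0=\eps\pi+(1-\eps)\nu$, where $\nu$ is uniform on $[y_0,y_0+1]$
and $y_0=2\theta\sqrt\lambda+2\lambda^{1/3}$. Then $\TV(0)\le1-\eps$, the
function $f_0$ is regular, and $\eps\le f_0\le2\cosh^2y$. Because
$L\cosh^2y=2\lambda$, we have $P_sf_0\le2\cosh^2y+4\lambda s$. So
\eqref{eq:sandwich} gives
\[
\eps\le u_s(y)\le(2+4\lambda)e^{2|y|}\qquad(s\le1).
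\]
Regard \eqref{eq:u} as a linear equation with the bounded potential
$\log u_s$. The Feynman-Kac formula gives, for every Borel set $E$,
\[
\av{\one_Eu_t}=\E_{\rho_0}\Big[\one_E(Y_t)
\exp\Big(-\int_0^t\log u_s(Y_s)\,ds\Big)\Big],
\qquad dY_s=-2\lambda\tanh Y_s\,ds+\sqrt{2\lambda}\,dB_s.
\]
The exponential weight is always at most $\eps^{-t}=1+o(1)$.

If $Y_0\sim\nu$, then with probability $1-o(1)$
\[
|Y_s-(y_0-2\lambda s)|\le\lambda^{1/3}\quad\text{for all }s\le t.
\]
Indeed, while this bound holds we have $Y_s\ge\lambda^{1/3}$, so the drift
is within $4\lambda e^{-2\lambda^{1/3}}$ of $-2\lambda$. The noise
accumulated by time $t$ has order $\lambda^{1/4}$. On this event $Y_t$ lies
in $E=[\lambda^{1/3},\infty)$, and
\[
\int_0^t\log u_s(Y_s)\,ds
\le2\int_0^t(2\theta\sqrt\lambda-2\lambda s)\,ds+o(1)=2\theta^2+o(1).
\]
It follows that $\av{\one_Eu_t}\ge(1-\eps)e^{-2\theta^2}-o(1)$ and
$\av{\one_{E^c}u_t}\le\eps+o(1)$. As $e^{\ell-2\theta^2}>\eps/(1-\eps)$, we
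get $\liminf\rho_t(E)>\eps$, whereas $\pi(E)\to0$. So $\TV(t)>\eps$ for
large $\lambda$, and $\liminf\sqrt\lambda\,\mathcal W(\eps,\lambda)\ge\theta$.
\end{proof}

\section{Proof of the result on spin systems}\label{app:spin}

\begin{proof}[Proof of Theorem \ref{thm:spin}]
The operator norm of a symmetric matrix is at most its largest absolute row
sum. So \eqref{eq:BI} gives $\|\nabla^2V\|_{\mathrm{op}}\le K$, and both
equivalences follow from \eqref{eq:WD} and \eqref{eq:T}. It remains to prove
\eqref{eq:T}. Below, $C$ denotes constants that depend only on $K$.

\emph{Upper bound.} On each circle in the $i$-th direction, $\partial_iV$
vanishes somewhere and has derivative at most $K$ in absolute value. Hence
$|\partial_iV|\le C$. So the oscillation of $V$ and the absolute value of
$\widetilde V=\frac14|\nabla V|^2-\frac12\Delta V$ are at most $Cd$. Write
$P_s=e^{V/2}e^{s(\Delta-\widetilde V)}e^{-V/2}$ and compare with the heat
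kernel of the torus. The kernel of $P_s$ with respect to $\pi$ is then at
most $e^{Cd}s^{-d/2}$ for $s\le1$, and at least $e^{-Cd}$ for $s=1$.

For regular $f_0$, \eqref{eq:sandwich} now gives
$\|u_s\|_\infty\le e^{Cd}s^{-d/2}$ for $s\le1$. Since
$(\log m_s)'\ge-\log\|u_s\|_\infty$, we obtain $m_1\ge e^{-Cd}$. Therefore
\[
f_2\ge P_1(u_1^{1/e})\ge e^{-Cd}\,m_1\|u_1\|_\infty^{1/e-1}\ge e^{-Cd}.
\]
This bound passes to all initial densities, and \eqref{eq:upper} gives
$T(\eps)\le2+\log(Cd/\eps)$.

\emph{Lower bound.} We show that a weak external field is still visible at
time $t=\log d/(400(K+4))$. Set
\[
h=d^{-1/4},\qquad\gamma=d^{-1/16},\qquad\Theta=e^{(3K+2)t}\le d^{1/100}.
\]
Each of $e^t$, $e^{Kt}$ and $2t$ is at most $\Theta$. Choose
$F_i\in\{\cos,\sin\}$ with $\av{F_i'(x_i)^2}\ge1/2$, and let
$F=\sum_iF_i(x_i)$ and $\xi=\nabla F$. Then $|\xi|^2\le d$ and
$\av{|\xi|^2}\ge d/2$. We start from $\rho_0\propto e^{hF}\pi$. The function
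$\Phi_s=h^{-1}e^s\log S_s(e^{hF})$ solves
\[
\partial_s\Phi=L\Phi+he^{-s}|\nabla\Phi|^2,\qquad\Phi_0=F,
\]
and $\log f_t-he^{-t}\Phi_t$ is constant in $x$.

\emph{Step 1: derivative bounds.} Let $p=\nabla\Phi$, $Q=\nabla^2\Phi$ and
$\mathcal L_s=L+2he^{-s}p\cdot\nabla$. Then
\begin{align*}
\partial_sp&=\mathcal L_sp-\nabla^2V\,p,\\
\partial_sQ&=\mathcal L_sQ-\nabla^2V\,Q-Q\,\nabla^2V
-\textstyle\sum_kp_k\nabla^2\partial_kV+2he^{-s}Q^2.
\end{align*}
The evolution generated by $\mathcal L_s$ averages all entries against the
same probability kernel, so it does not increase the supremum over $x$ of
any norm. By Duhamel's formula, \eqref{eq:BI} and Gronwall's lemma,
$|\partial_i\Phi_s|\le e^{Ks}$ for all $i$. In the same way,
$q(s)=\sup_x\|Q_s\|_{\mathrm{op}}$ satisfies
\[
q(s)\le e^{Ks}+\int_0^s(2Kq+2hq^2)\,dr.
\]
Thus $q(s)\le e^{(3K+2)s}$ as long as $hq\le1$. Since $h\Theta<1$, this
holds on all of $[0,t]$, and
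\begin{equation}\label{eq:pQ}
|p_s|\le\Theta\sqrt d,\qquad\|Q_s\|_{\mathrm{op}}\le\Theta\qquad(s\le t).
\end{equation}

\emph{Step 2: the gradient stays large on a macroscopic set.} Let
$G=\{|p_t|\le\gamma\sqrt d\}$. We claim that $\pi(G)<3/4$ for large $d$.

The semigroup $\vec P_s=e^{s(L-\nabla^2V)}$ on vector fields is self-adjoint
in $L^2(\pi)$, and $|\vec P_s\zeta|\le e^{Ks}P_s|\zeta|$ by its Feynman-Kac
representation. We have $\partial_sp=(L-\nabla^2V)p+2he^{-s}Qp$. So
Duhamel's formula and \eqref{eq:pQ} give
$|p_t-\vec P_t\xi|\le h\Theta^4\sqrt d$.

Define
\[
\chi=\Big(1-\frac{|p_t|}{2\gamma\sqrt d}\Big)_+,\qquad\zeta=\chi\xi.
\]
By \eqref{eq:pQ}, $|\nabla\chi|\le\Theta/(\gamma\sqrt d)\le1$. At each point
$x$,
\[
|\vec P_t\zeta-\chi\vec P_t\xi|(x)
=\big|\vec P_t\big((\chi-\chi(x))\xi\big)(x)\big|
\le\Theta\sqrt d\;\E_x|\chi(X_t)-\chi(x)|.
\]
By \eqref{eq:incr}, the right side has $L^2(\pi)$ norm at most
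$\Theta^3/\gamma$. Since $\chi|p_t|\le2\gamma\sqrt d$, for large $d$ we get
\begin{equation}\label{eq:small}
\|\vec P_t\zeta\|_2\le2\gamma\sqrt d+h\Theta^4\sqrt d+\Theta^3/\gamma
\le3\,d^{1/2-1/16}.
\end{equation}

Suppose that $\pi(G)\ge3/4$. As $\chi\ge1/2$ on $G$, we have
$\|\zeta\|_2^2\ge\frac14(\frac d2-\frac d4)=\frac d{16}$. Also
\[
\mathcal E:=\av{\|\nabla\zeta\|_{\mathrm{HS}}^2+\zeta\cdot\nabla^2V\zeta}
\le(K+4)d.
\]
Jensen's inequality for the spectral measure of $\zeta$ then gives
\[
\|\vec P_t\zeta\|_2\ge\|\zeta\|_2\,e^{-t\mathcal E/\|\zeta\|_2^2}
\ge\tfrac14\sqrt d\,e^{-16(K+4)t}=\tfrac14\,d^{1/2-1/25}.
\]
This contradicts \eqref{eq:small} for large $d$, and proves the claim.

\emph{Step 3: from the gradient to total variation.} Let $\phi=\log f_t$ and
$E=\{|\phi|\le1\}$. Integrating by parts against the truncation of $\phi$ to
$[-1,1]$ gives $\av{\one_E|\nabla\phi|^2}\le\|L\phi\|_2$. By the integrated
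Bochner identity and \eqref{eq:pQ},
\[
\|L\Phi_t\|_2^2=\av{\|Q_t\|_{\mathrm{HS}}^2+p_t\cdot\nabla^2V\,p_t}
\le(1+K)\Theta^2d.
\]
Outside $G$ we have $|\nabla\phi|\ge he^{-t}\gamma\sqrt d$. Hence
\[
\pi(E\setminus G)\le\frac{\sqrt{1+K}\,\Theta^2}{h\gamma^2\sqrt d}
\le\sqrt{1+K}\,d^{-1/10}.
\]
Together with Step 2, this gives $\pi(E^c)\ge1/5$ for large $d$. On $E^c$ we
have $|f_t-1|>1/2$. Thus $\TV(t)>1/20$, and $T(\eps)\ge t$ for every
$\eps\le1/20$.
\end{proof}

\end{document}
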